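# The Trade-off Triangle of Deep Generative Models: A Sharp Exponent for Every Input Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative network can approximate a distribution on a $d$-dimensional manifold from noise of any dimension $m$. Wang, Niu, Wang and Li (2025) described a trade-off among input dimension, width and error, supported it with upper bounds, and left lower bounds open. We determine this trade-off up to an additive constant in the depth. For every smooth positive density on every closed connected manifold, the least width of a bounded-weight ReLU generator with $L$ hidden layers and Wasserstein-1 error $\epsilon$ lies between constant multiples of $\epsilon^{-\gamma/L}$ and $\epsilon^{-\gamma/(L-L_0)}$, where
$$\gamma=\max\Big\{\frac{2d}{m}-2,\ \frac dm-\frac12,\ \frac{d}{2m},\ \frac13\Big\}.$$
There are phase transitions at $m=2d/3$, $m=d$ and $m=3d/2$. In particular, the exponent stops improving at $m=\lceil 3d/2\rceil$, which in general is neither $d$ nor $d+1$. We also find the exponent for every Wasserstein order and for disjoint unions of manifolds.

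## 1 Introduction

Generative adversarial networks (Goodfellow et al., 2014) and variational auto-encoders (Kingma and Welling, 2014) produce data by passing simple noise through a neural network. Their accuracy is often measured in Wasserstein distance (Arjovsky et al., 2017). Under the manifold hypothesis, the data lie on a manifold of small dimension $d$. Since $d$ is rarely known, it matters how the noise dimension $m$ affects the size of the network.

Dahal et al. (2022) proved that $m=d+1$ inputs and polynomial width suffice. Wang et al. (2025) used space-filling manifolds to allow every $m\ge1$. Their width bound grows faster than any polynomial in $1/\epsilon$ when $m\le d$, and does not depend on $m$ when $m>d$. They interpreted this as a "trade-off triangle": input dimension, width and error cannot all be small.

Upper bounds alone cannot establish such a trade-off, and Wang et al. pose lower bounds as an open problem. They also ask for complexity bounds in higher-order Wasserstein distances with weights independent of $\epsilon$, whether a phase transition in complexity reveals $d$, and what happens on unions of manifolds.

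In this work we answer these questions for smooth targets. We prove a lower bound on the width for each individual target, and construct generators that attain it with a constant number of additional layers. The resulting exponent depends only on $m/d$ and the Wasserstein order. Underestimating $d$ has a polynomial price. Overestimating $d$ brings a polynomial gain, which for the Wasserstein-1 distance continues until $m=3d/2$.

The main construction is the one for $m>d$. It is a piecewise linear map whose output is exactly uniform on a torus, although it moves very slowly outside a small set of inputs. Such a generator needs far fewer affine pieces along each line than a regular parametrization of the manifold does.

Section 2 gives the setting and earlier work. Section 3 states the results, and Section 4 evaluates them in examples. Section 5 proves the theorems from several lemmas, Section 6 discusses what remains open, and the Appendix proves the lemmas.

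## 2 Preliminaries

### 2.1 Generative Models

Let $\rho$ be the uniform distribution on $[0,1]^m$, and let $\sigma(t)=\max\{t,0\}$. Fix $\kappa\ge1$. The class $\mathscr G(m,L,p,\kappa)$ consists of the maps $g:\mathbb R^m\to\mathbb R^D$ whose coordinates are ReLU networks with at most $L$ hidden layers, at most $p$ neurons per hidden layer, and every individual weight and bias in $[-\kappa,\kappa]$. The generated distribution is the pushforward $g_\sharp\rho$.

### 2.2 Optimal Transport

For $1\le r\le\infty$, the distance $W_r(P,Q)$ is the infimum of $\|\,|X-Y|\,\|_{L^r}$ over couplings of $X\sim P$ and $Y\sim Q$. It is nondecreasing in $r$. For a target $Q$, we study
$$p^*(m,L,\epsilon)=\min\{p:\ W_r(g_\sharp\rho,Q)\le\epsilon\text{ for some }g\in\mathscr G(m,L,p,\kappa)\}.$$

### 2.3 Riemannian Manifold

**Assumption 2.1.** $\mathcal M\subset[-B,B]^D$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $d\ge1$.

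**Assumption 2.2.** $Q$ has a density $q$ with respect to the volume measure of $\mathcal M$, and $\inf q>0$.

We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with uniform distribution $\lambda$. We also write $T(t)=\operatorname{dist}(t,\mathbb Z)$ and $e(t)=\exp(2\pi\mathrm i t)$.

### 2.4 Existing Work

Theorem 3.1 of Wang et al. (2025) concerns $r=1$ and depth $O(\log(1/\epsilon))$. It gives width $O(D\epsilon^{-d/\alpha})$ for $m>d$, with $\alpha\in(0,1)$ fixed. For $m\le d$ it gives width $O(D\epsilon^{-m/\alpha(m,\epsilon)})$, where $\alpha(m,\epsilon)\to0$ as $\epsilon\to0$.

Polynomial size is already known to suffice with scalar noise, under various conventions on the weights (Perekrestenko et al., 2021; Yang et al., 2022; Riegler et al., 2024). Those results treat broad classes of rough targets and do not distinguish between input dimensions.

The closest earlier result is due to Bailey and Telgarsky (2018). For the uniform distribution on $[0,1]^d$, with $m<d$ and unrestricted weights, they prove a width lower bound of order $\epsilon^{-(d/m-1)/L}$. Their tent-map construction matches it, up to rounding, when $m$ divides $d$. They also note that extra inputs can help to generate a Gaussian. Our exponent is strictly larger than $d/m-1$, because of curvature and bounded weights, and we attain it for all $m$ and $d$.

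We use several known techniques:

- Counting affine pieces and composing tent maps come from Telgarsky (2016) and Bailey and Telgarsky (2018).
- Lower bounds from convexity appear in Yarotsky (2017) and Safran and Shamir (2017). The variation of the derivative measures the complexity of shallow networks in Savarese et al. (2019).
- Our evaluation of smooth functions builds on Yarotsky's sawtooth series for the square, and on multiplication by bits as in Liang and Srikant (2017).
- Moving mainly on a thin set is in the spirit of Whitney (1935). Filling space by a linear image of a product of curves is due to Stong (1998), and was developed by Badger and Palmer (2026) and Shchepin (2026).

## 3 Main Theory

Define
$$\gamma=\gamma_r(m,d)=\max\Big\{\frac{2d}{m}-2,\ \ \frac dm-\frac12,\ \ \frac{d}{2m},\ \ \frac1{2+1/r}\Big\}.$$

**Theorem 3.1 (Lower Bound for Every Target).** *Under Assumptions 2.1 and 2.2, there are $c,\epsilon_0>0$, depending only on $Q,m,\kappa$, such that for all $L\ge1$, $r\in[1,\infty]$ and $\epsilon<\epsilon_0$,*
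$$p^*(m,L,\epsilon)\ge c\,\epsilon^{-\gamma/L}.$$

**Theorem 3.2 (Matching Generators).** *Suppose in addition that $q\in C^\infty(\mathcal M)$. There is an integer $L_0=L_0(Q,m)$ such that, for every $L>L_0$ and $r\in[1,\infty]$,*
$$p^*(m,L,\epsilon)\le C\,\epsilon^{-\gamma/(L-L_0)}\qquad(0<\epsilon<1),$$
*where $C$ does not depend on $\epsilon$.*

Thus the trade-off triangle is the relation $L\log p\approx\gamma\log(1/\epsilon)$, and the constant $\gamma$ is exact. Each term of $\gamma$ comes from a different obstruction.

| Input dimension | $\gamma$ | Obstruction |
|---|---|---|
| $m\le 2d/3$ | $2d/m-2$ | Bounded weights limit rapid oscillation. |
| $2d/3\le m\le d$ | $d/m-1/2$ | Flat pieces near $\mathcal M$ are small and thin. |
| $d\le m\le d+d/(2r)$ | $d/(2m)$ | Flat pieces near $\mathcal M$ are small. |
| $m\ge d+d/(2r)$ | $1/(2+1/r)$ | The output travels along $\mathcal M$ at limited speed. |

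**Corollary 3.3 (The Best Input Dimension).** *In the setting of Theorem 3.2, let $m_*=\lceil d+d/(2r)\rceil$. The following hold as $\epsilon\to0$.*

1. *If $m<m_*$, then for every large $L$ there is $\delta>0$ with $p^*(m+1,L,\epsilon)\le\epsilon^{\delta}p^*(m,L,\epsilon)$.*
2. *If $m\ge m_*$, then $p^*(m_*,L+L_0,\epsilon)=O(p^*(m,L,\epsilon))$ for every $L\ge1$, where $L_0=L_0(Q,m_*)$.*
3. *If $L(\epsilon)\to\infty$, then $p^*(m,L(\epsilon),\epsilon)=\epsilon^{-o(1)}$ for every $m\ge1$.*

This follows from the two theorems, because $\gamma$ decreases strictly up to $m_*$ and is constant afterwards. Each input up to $m_*$ saves a power of $1/\epsilon$, while all further inputs together are worth at most $L_0$ layers. At the logarithmic depth used by Wang et al., smooth targets need only subpolynomial width, for every $m$ and $r$.

Finally, the exponent changes when the support is disconnected.

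**Corollary 3.4 (Unions of Manifolds).** *Let $r<\infty$. Let $Q$ be a finite mixture, with positive weights, of at least two targets as in Theorem 3.2. Suppose their manifolds are pairwise disjoint and have largest dimension $d$. Then both theorems hold with $\gamma=\max\{2d/m-2,\ r\}$, where all constants may also depend on $r$.*

## 4 Examples

For a closed connected manifold of dimension six, the exponents are as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|---|
| $W_1$ | 10 | 4 | 2 | 1 | 7/10 | 1/2 | 3/7 | 3/8 | 1/3 |
| $W_2$ | 10 | 4 | 2 | 1 | 7/10 | 1/2 | 3/7 | 2/5 | 2/5 |
| $W_\infty$ | 10 | 4 | 2 | 1 | 7/10 | 1/2 | 1/2 | 1/2 | 1/2 |

The main simulations of Wang et al. use uniform distributions on a square, a cylinder and a cube, all of which have boundary. However, their four under-dimensioned cases all satisfy $m\le2d/3$. In this range the lower bound needs only Step 1 of Section 5.1, which allows a boundary. The upper bound also applies, since the map of Lemma 5.3 can be built from $2T(u)$, $\cos2\pi u$ and $\sin2\pi u$. The sharp exponents are therefore $2$ for the square and the cylinder with $m=1$, $4$ for the cube with $m=1$, and $1$ for the cube with $m=2$.

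## 5 Structure of the Proof

This section derives both theorems from lemmas that are proved in the Appendix.

### 5.1 Proof of Theorem 3.1

Let $g\in\mathscr G(m,L,p,\kappa)$ satisfy $W_r(g_\sharp\rho,Q)\le\epsilon$, with $\epsilon$ small. Put
$$R=2\kappa D\,(2\kappa Dp)^L.$$
It suffices to prove $R\ge c\,\epsilon^{-\gamma}$. In this subsection, constants depend only on $Q$ and $m$.

For a continuous piecewise linear $h:\mathbb R\to\mathbb R$, let $V(h)$ be the sum of $|h'(-\infty)|$, $|h'(+\infty)|$ and the total variation of $h'$. Note that $\sup|h'|\le V(h)$.

**Lemma 5.1.** *The map $g$ has at most $R^m$ convex affine pieces, and at most $R$ on any line. On each line parallel to a coordinate axis, $\sum_{k}V(g_k)\le R$.*

**Lemma 5.2.** *There is an open ball $U$, centered on $\mathcal M$, with the following property. Suppose $g$ is affine on a convex set $X\subset[0,1]^m$ and $g(X)\subset U$. If $x,x'$ are independent and uniform on $X$, then for all $r$,*
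$$\big\|\,|g(x)-g(x')|^2\big\|_{L^r}\le C\,\big\|\operatorname{dist}(g(x),\mathcal M)\big\|_{L^r}.$$

A ball of radius $t$ meets $\mathcal M$ in volume at most $Ct^d$, and $Q$ is absolutely continuous. So for every $a>0$ there is $c_a>0$ such that
$$K\text{ balls of radius }t\text{ cover }Q\text{-mass at least }a\quad\Longrightarrow\quad Kt^d\ge c_a.\tag{1}$$

**Step 1: the first term.** This term matters only when $m<d$. Clip the coordinates by setting $\bar g_k=\sigma(g_k+B)-\sigma(g_k-B)-B$. This does not increase the distance to $Q$. By the inequality $V(\sigma(h))\le2V(h)$ of Appendix A.1, the restriction $h$ of $\bar g_k$ to an axis-parallel line has $V(h)\le4R$. Integration by parts gives
$$\int_0^1h'^2=[hh']_0^1-\int_{(0,1)} h\,dh'\le3B\,V(h).$$
Hence $\int|\nabla\bar g|^2d\rho\le CR$.

Replace $\bar g$ by its averages on $N^m$ congruent subcubes. By the Poincaré inequality, this changes it by at most $C\sqrt R/N$ in $L^1$. By (1), a measure with $N^m$ atoms has $W_1$-distance at least $cN^{-m/d}$ from $Q$. Therefore
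$$\epsilon\ge cN^{-m/d}-C\sqrt R/N .$$
Taking $N=\lceil(2C\sqrt R/c)^{d/(d-m)}\rceil$ yields $R\ge c\,\epsilon^{-(2d/m-2)}$.

**Step 2: the second and third terms.** Intersect the affine pieces with $g^{-1}(U)$ and discard null sets. This leaves at most $R^m$ convex sets $X_i$. Let $y_i$ be the mean of $g$ on $X_i$. Lemma 5.2 with $r=1$ gives
$$\sum_i\int_{X_i}|g-y_i|^2d\rho\le C\int\operatorname{dist}(g,\mathcal M)\,d\rho\le C\epsilon.$$
Couple $x\sim\rho$ with $Y\sim Q$ so that $\mathbb E|g(x)-Y|\le\epsilon$. Let $U'$ be the ball concentric with $U$ of half the radius. By Markov's inequality, for a large constant $A$, the following event has probability at least $Q(U')/2$:
$$Y\in U',\qquad |g(x)-Y|\le A\epsilon,\qquad x\in X_i\ \text{ and }\ |g(x)-y_i|\le A\sqrt\epsilon\ \text{ for some }i.$$
Here the first two conditions force $g(x)\in U$, because $\epsilon$ is small.

On this event, $Y$ is within $A\epsilon$ of one of at most $R^m$ flat discs, each of radius $A\sqrt\epsilon$ and dimension at most $m$. The $A\epsilon$-neighborhood of such a disc is covered by $C\epsilon^{-m/2}$ balls of radius $2A\epsilon$. It is also covered by one ball of radius $2A\sqrt\epsilon$. Applying (1) to both covers gives
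$$R^m\epsilon^{\,d-m/2}\ge c,\qquad R^m\epsilon^{\,d/2}\ge c.$$

**Step 3: the fourth term.** First let $r<\infty$. The function $\chi=\operatorname{dist}(\cdot,\mathbb R^D\setminus U)$ is 1-Lipschitz and is not constant on $\mathcal M$. Thus $\inf_{a}\int|\chi\circ g-a|\,d\rho\ge c$ for small $\epsilon$. By the $L^1$ Poincaré inequality, some coordinate $i$ satisfies
$$\int_{g^{-1}(U)}|\partial_ig|\,d\rho\ \ge\ \int|\partial_i(\chi\circ g)|\,d\rho\ \ge\ c.\tag{2}$$

Consider a unit segment of the cube in direction $i$. It meets $g^{-1}(U)$ in at most $R$ intervals on which $g$ is affine. Let their lengths be $t_k$, and let the lengths of their images be $\ell_k$. Lemma 5.1 gives $\ell_k\le Rt_k$. By Lemma 5.2 and convexity, the integral of $\operatorname{dist}(g,\mathcal M)^r$ over the segment is at least
$$c^r\sum_kt_k\ell_k^{2r}\ \ge\ \frac{c^r}R\sum_k\ell_k^{2r+1}\ \ge\ c^r\Big(\frac1R\sum_k\ell_k\Big)^{2r+1}.$$
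Average over the segments, using Jensen's inequality and (2). This gives $\epsilon\ge cR^{-2-1/r}$ with $c$ independent of $r$. Letting $r\to\infty$ covers $W_\infty$. ∎

### 5.2 Proof of Theorem 3.2

We first generate a nearly uniform point of the torus, and then map the torus to $\mathcal M$.

**Lemma 5.3.** *There is a Lipschitz map $G:\mathbb T^d\to\mathcal M$ with $G_\sharp\lambda=Q$, each coordinate of which has the form $\min_i\max_kF_{ik}$ for finitely many $F_{ik}\in C^\infty(\mathbb T^d)$.*

Fix an integer $n\ge1$, and let $b$ be a large power of two. From now on, **constants $C$ may depend on $n$, but constants $C_0$ depend only on $Q$ and $m$.** Neither depends on $b$. Put
$$\tau=b^{-n/\gamma},\qquad J=\lceil\tfrac12\log_2(1/\tau)\rceil .$$

Let $\mathcal N(\ell,w)$ be the class of scalar networks with $\ell$ hidden layers, width at most $w$, all parameters in $[-1,1]$, and no output bias. A function on $[0,1]^m$ has *cost* $X$ if it lies in $\mathcal N(\ell,Cb)$ for some $\ell\le\log_bX+C_0$. Since $b$ is large, a factor $Cb^{C_0}$ in a cost can be absorbed into $C_0$.

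A *scheme* consists of maps $\theta,\theta_0,\dots,\theta_J:[0,1]^m\to\mathbb R^d$ and sets $E_0\subset\dots\subset E_J\subset[0,1]^m$ with two properties.

- **(S1)** Outside $E_j$, we have $2^j(\theta_j-\theta)\in\mathbb Z^d$.
- **(S2)** The function $4^{-j}T(2^j\xi\cdot\theta_j+c)$ has cost $b^n$, uniformly over $j\le J$, $c\in\mathbb R$ and $\xi\in\mathbb Z^d$ with $\|\xi\|_\infty\le b$.

The *defect* of the scheme is the function $\Delta=4^{-J}+\sum_{j\le J}4^{-j}\mathbf 1_{E_j}$. The next lemma evaluates $G$ from the functions in (S2) with a bounded number of further layers.

**Lemma 5.4.** *For every scheme there is a map $g$, with coordinates in $\mathcal N(n+C_0,Cb^{1+1/n})$, such that $|g-G\circ\theta|\le C\Delta$.*

Regarding $\theta$ as a map to $\mathbb T^d$, we obtain
$$W_r(g_\sharp\rho,Q)\le C\|\Delta\|_{L^r}+C\,W_\infty(\theta_\sharp\rho,\lambda).\tag{3}$$
It remains to construct schemes.

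#### 5.2.1 Case 1: $m\le d$

Here $\theta$ is linear and winds densely around the torus.

**Lemma 5.5.** *If $m\le d$, there is a scheme with $\Delta\le\tau$ and $W_\infty(\theta_\sharp\rho,\lambda)\le C\tau$.*

#### 5.2.2 Case 2: $m>d$

Here the inputs take turns supplying base-$b$ digits of $\theta$. Each digit changes on a thin set of inputs, and the sets $E_j$ record the changes that are too fast to follow at frequency $2^j$.

**Lemma 5.6.** *If $m>d$, there is a scheme with $\|\Delta\|_{L^r}\le Cb^{C_0}\tau$ and $\theta_\sharp\rho=\lambda$.*

#### 5.2.3 Choice of Parameters

In both cases, (3) gives error at most $Cb^{C_0-n/\gamma}$, with $n+C_0$ layers and width $Cb^{1+1/n}$. Take $C_0$ to be an integer. Let $n=L-C_0$ and $L_0=C_0+\lceil\gamma C_0\rceil+1$. Since $\gamma\le2d$, we can enlarge $L_0$ so that it does not depend on $r$.

For $L>L_0$, the error is at most $\epsilon$ for some admissible $b\le C\epsilon^{-\gamma/(n-\gamma C_0)}$. Finally,
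$$\frac{1+1/n}{n-\gamma C_0}\le\frac1{n-\gamma C_0-1}\le\frac1{L-L_0},$$
which gives the stated width. ∎

## 6 Discussion

The phase transition that Wang et al. proposed as a way to estimate dimension does exist, but its location depends on the loss and on connectedness. On a closed connected manifold, the exponent stops improving at $\lceil3d/2\rceil$ under $W_1$, at $\lceil5d/4\rceil$ under $W_2$, and at $d$ under $W_\infty$. On a disconnected support under $W_1$, it stops at $\lceil2d/3\rceil$.

The results have three limitations. First, we do not know whether the loss of $L_0$ layers is necessary, so the exact order at a given depth remains open. Second, Theorem 3.2 requires a smooth density, although Theorem 3.1 does not. Third, the theorems concern representation and do not show that training finds these generators.

## Appendix A. Additional Proof Details

### A.1 Proof of Lemma 5.1

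Taken together, the $D$ coordinate networks have at most $Dp$ neurons in each layer. On a convex piece produced by the earlier layers, these neurons define at most $Dp$ hyperplanes. Such hyperplanes cut a $k$-dimensional convex set into at most $(Dp+1)^k$ pieces. Induction on the layers, with $k=m$ and $k=1$, gives both counts.

Next we show that $V(\sigma(h))\le2V(h)$. The functional $V$ is a seminorm, and $\sigma(h)=\sum_Ih\mathbf 1_I$, where $I$ runs over the components of $\{h>0\}$. Let $v_I$ be the variation of $h'$ inside $I$, and let $a,a'$ be the first and last slopes there. Then $V(h\mathbf 1_I)=|a|+v_I+|a'|$.

If $I$ is bounded, then $a\ge0\ge a'$, so this is at most $2v_I$. If $I=(t,\infty)$, then $|a|\le v_I+|a'|$, so it is at most $2(v_I+|h'(+\infty)|)$. The case $I=(-\infty,t)$ is symmetric, and $I=\mathbb R$ is trivial. Summing over $I$ proves the inequality.

On an axis-parallel line, each first-layer preactivation has $V\le2\kappa$. Each activation followed by an affine map multiplies this bound by at most $2\kappa p$. Thus $V(g_k)\le2\kappa(2\kappa p)^L\le R/D$. ∎

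### A.2 Proof of Lemma 5.2

Let $y_0\ne0$ be a point of $\mathcal M$ farthest from the origin. The vector $y_0$ is normal to $\mathcal M$ there. Choose orthonormal coordinates $(u,z,t)\in\mathbb R^d\times\mathbb R^{D-d-1}\times\mathbb R$ centered at $y_0$, with $u$ tangent and $t$ in the direction of $y_0$.

Locally, $\mathcal M$ is a graph $t=-\varphi(u)$, $z=\psi(u)$, where $\varphi$, $\psi$ and their first derivatives vanish at $0$. The choice of $y_0$ gives $2|y_0|\varphi(u)\ge|u|^2$, so $\nabla^2\varphi(0)$ is positive definite. The function
$$F=(t+\varphi(u))+(t+\varphi(u))^2+|z-\psi(u)|^2$$
vanishes on $\mathcal M$ near $y_0$. Its Hessian at $y_0$ is $\operatorname{diag}(\nabla^2\varphi(0),2I,2)$, which is positive definite. On a small ball $U$ around $y_0$, therefore,
$$|F(y)|\le C\operatorname{dist}(y,\mathcal M),\qquad c|y-y'|^2\le F(y)+F(y')-2F\big(\tfrac{y+y'}2\big).$$
Put $y=g(x)$ and $y'=g(x')$. Their midpoint is $g((x+x')/2)$. The point $(x+x')/2$ lies in $X$, and its density is at most $2^m$ times the uniform density. Taking $L^r$ norms finishes the proof. ∎

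### A.3 Proof of Lemma 5.3

**A piecewise smooth cover.** A compact smooth manifold has a finite triangulation whose restriction to each closed simplex is a smooth embedding (Whitehead's theorem; see Munkres, 1966, Theorem 10.6). Since $\mathcal M$ is connected, its $d$-simplices form a connected graph under adjacency along facets.

Glue disjoint copies of these simplices along the facets corresponding to a spanning tree. Each step attaches a simplex along one boundary facet, so the result is piecewise linearly homeomorphic to a cube. We obtain a continuous map $\Phi_0:[0,1]^d\to\mathcal M$. It is a smooth embedding on each simplex of a triangulation of the cube, and it is bijective outside null sets. Define the $\mathbb Z^d$-periodic functions
$$\Phi(y)=\Phi_0(2T(y_1),\dots,2T(y_d)),\qquad w=2^{-d}(q\circ\Phi)\operatorname{Jac}\Phi .$$
Then $w$ is bounded above and away from zero, and $\Phi_\sharp(w\,d\lambda)=Q$.

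Call a function *cellwise smooth* if finitely many hyperplanes cut the unit cube into open cells, on each of which it agrees with a globally smooth function. Both $\Phi$ and $w$ are cellwise smooth. Their interfaces have finitely many directions, so some primitive integer vector is parallel to none of them. After a change of basis of $\mathbb Z^d$, we may assume that this vector is the last coordinate vector.

**Correcting the density.** We use the transform of Rosenblatt (1952). Put $w_d=w$ and $w_{k-1}=\int_0^1w_k\,dy_k$, and define
$$S_k(y)=\frac{\int_0^{y_k}w_k(y_1,\dots,y_{k-1},t)\,dt}{w_{k-1}(y_1,\dots,y_{k-1})}.$$
Each line in the last coordinate direction meets the interfaces of $w$ in a discrete set. By dominated convergence, all these integrals are continuous.

They are also cellwise smooth. To see this, refine the cells until the heights at which a vertical line crosses the hyperplanes have a fixed order. On each cell, the integral is then a finite sum of integrals of smooth functions between affine limits.

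It follows that $S=(S_1,\dots,S_d)$ is Lipschitz. It is triangular, and $S_k$ increases in $y_k$ at a rate bounded below. Hence $S$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$. It commutes with integer translations and has Jacobian $w$. So $G=\Phi\circ S^{-1}$ is Lipschitz on $\mathbb T^d$, and $G_\sharp\lambda=Q$.

**The min–max form.** On each closed cell $P$ of a common refinement, extended periodically, $\Phi$ and $S$ agree with smooth maps $\Phi_P$ and $S_P$. The map $S_P$ is injective on $P$ and has invertible derivative there, so it is a diffeomorphism near $P$. Write $P=\{\ell_{P,k}\le0\text{ for all }k\}$ with affine functions $\ell_{P,k}$, including $\ell_{P,0}=0$. Hoffman's bound (Hoffman, 1952) states that $\operatorname{dist}(y,P)\le C\max_k\ell_{P,k}(y)$.

Fix a point $u_0$ and a coordinate $f$ of $G$. Consider the cells with $u_0\in S(P)$, and let $f_P$ be the corresponding coordinate of $\Phi_P\circ S_P^{-1}$. Near $u_0$, the function $f-f_P$ is Lipschitz and vanishes on $S(P)$. So, for some constant $A$,
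$$|f(u)-f_P(u)|\le A\max_k\ell_{P,k}(S_P^{-1}u).$$
For each $u$ near $u_0$, the right side vanishes for at least one of these cells. Therefore, near $u_0$,
$$f=\min_P\max_k\big(f_P+A\,\ell_{P,k}\circ S_P^{-1}\big).$$
Finite min–max expressions are preserved by addition and by multiplication with nonnegative smooth functions. A smooth partition of unity on $\mathbb T^d$ completes the proof. ∎

### A.4 Operations on Networks

We record the operations used below. Constants are produced by neurons with zero incoming weights. Depths are equalized using $z=\sigma(z)-\sigma(-z)$.

- **(N1)** If $h_1,\dots,h_k\in\mathcal N(\ell,w)$ and $|c_i|\le K\in\mathbb N$, then $\sum c_ih_i\in\mathcal N(\ell,kKw)$. Use $K$ parallel copies of each network.
- **(N2)** If also $f:\mathbb R^k\to\mathbb R$ lies in $\mathcal N(\ell',w')$ and $0<a\le1$, then $af(h_1/a,\dots,h_k/a)\in\mathcal N(\ell+\ell',\max\{kw,w'\})$. Multiply the biases of $f$ by $a$ and compose. Each merged weight is a single product of two weights.
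- **(N3)** A continuous piecewise linear function on a subinterval of $[-1,1]$, with $O(b)$ pieces and bounded values and slopes, lies in $\mathcal N(1,O(b))$. So does $z\mapsto Kz$ on $\mathbb R$ when $|K|\le b$.
- **(N4)** A fixed continuous piecewise linear function on a compact polyhedron lies in some $\mathcal N(\ell,w)$. Indeed, it extends to the whole space with finitely many pieces, and every such function is a ReLU network (Arora et al., 2018, Theorem 2.1). Scale the layers down and restore the overall factor by (N1).

These give two rules for a function $h$ of cost $X$.

**Amplification.** *The function $Kh$ has cost $X\max\{1,|K|\}$.* Apply (N3) repeatedly.

**Folding.** *If $|h|\le H\le b^{C_0}$ and $0<\eta\le1$, then $\eta T(h/\eta+c)$ has cost $X\max\{1,H/\eta\}$.*

To prove this, first suppose $H\le1$, and let $k\ge1$ be least with $b^k\eta\ge H$. Apply $z\mapsto\operatorname{dist}(z+c\eta,b^{k-1}\eta\mathbb Z)$, followed by $z\mapsto\operatorname{dist}(z,b^{i}\eta\mathbb Z)$ for $i=k-2,\dots,0$. Each map satisfies (N3) on the range of its input. Their composition is $\operatorname{dist}(z+c\eta,\eta\mathbb Z)$. If $H>1$, divide $h$ and $\eta$ by $H$ and amplify at the end.

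We apply these rules only a bounded number of times in succession. Thus $C_0$ stays independent of $n$.

### A.5 Proof of Lemma 5.4

**A ReLU series for $e(t)$.** Let $e_j$ be the piecewise linear interpolant of $e$ on $2^{-j}\mathbb Z$, so that $e_0=1$. On a grid cell $[t_*,t_*+2^{-j})$,
$$e_{j+1}(t)-e_j(t)=a_j\,e(t_*)\,T(2^jt),\qquad a_j=2e(2^{-j-1})\big(1-\cos(\pi2^{-j})\big),$$
and $|a_j|\le\pi^24^{-j}$.

For $i\ge0$, let $\mathrm{bit}_i(t)$ be $1$ if the fractional part of $2^it$ is at least $1/2$, and $0$ otherwise. Then
$$e(t_*)=\prod_{i<j}\big(1+\zeta_i\,\mathrm{bit}_i(t)\big),\qquad\zeta_i=e(2^{-i-1})-1,\qquad|\zeta_i|\le\pi2^{-i}.$$

Put $\Psi(t)=\sigma(\frac14-T(t-\frac14))$. If $\mathrm{bit}_i(t)=1$, then $\Psi(2^it)=0$. If $\mathrm{bit}_i(t)=0$ and $i<j$, then
$$\Psi(2^it)=2^i\operatorname{dist}(t,2^{-i-1}\mathbb Z)\ge2^{i-j}T(2^jt).$$
Hence, for every $I\subset\{0,\dots,j-1\}$,
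$$T(2^jt)\prod_{i\in I}\mathrm{bit}_i(t)=u_{j,I}(t):=\sigma\Big(T(2^jt)-\sum_{i\in I}2^{j-i}\Psi(2^it)\Big).$$
Expanding the product for $e(t_*)$ gives
$$e(t)=1+\sum_{j\ge0}\sum_Ic_{j,I}\,4^{-j}u_{j,I}(t),\qquad|c_{j,I}|\le\pi^2\prod_{i\in I}\pi2^{-i}.\tag{4}$$
In particular, $\sum_I|c_{j,I}|$ is bounded uniformly in $j$.

**Truncation.** Keep the terms with $j\le J$ and $\sum_{i\in I}i\le4J$. The terms with $j>J$ contribute $O(4^{-J})$. For each $j$, the discarded sets have total absolute coefficient at most
$$\pi^2\,2^{-2J}\prod_{i\ge0}(1+\pi2^{-i/2})=O(4^{-J}).$$
So the truncation error is $O(4^{-J})$.

For any $a>0$, the number of retained sets is at most $2^{4Ja}\prod_{i\ge0}(1+2^{-ai})$. Since $2^J\le b^C$, this is $O(b^\delta)$ for every fixed $\delta>0$.

**Implementation.** For $t=\xi\cdot\theta$, replace $4^{-j}u_{j,I}(t)$ by
$$\sigma\Big(4^{-j}T(2^j\xi\cdot\theta_j)-\sum_{i\in I}2^{i-j}\,4^{-i}\Psi(2^i\xi\cdot\theta_i)\Big).$$
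By (S2), this lies in $\mathcal N(n+C_0,CJb)$. By (S1) and the nesting of the sets $E_j$, it equals $4^{-j}u_{j,I}(t)$ outside $E_j$. Both functions always lie in $[0,4^{-j}]$. The resulting version of (4) therefore approximates $e(\xi\cdot\theta)$ within $C\Delta$, uniformly in $\xi$.

Now let $F\in C^\infty(\mathbb T^d)$. Its Fourier coefficients are absolutely summable. Truncating its Fourier series at $\|\xi\|_\infty\le b^\delta$ costs at most $C4^{-J}$, because the coefficients decay faster than any power. Substitute the approximations above and take real parts. By (N1), this approximates $F\circ\theta$ within $C\Delta$, with no further layers and with width
$$CJ^2b^{1+(d+1)\delta}\le Cb^{1+1/n}$$
for small $\delta$.

Apply this to each $F_{ik}$ of Lemma 5.3. The min–max operation is a fixed ReLU network and is 1-Lipschitz for the maximum norm. Composing with it proves the lemma. ∎

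### A.6 Proof of Lemma 5.5

We adapt the example with primes that shows the sharpness of Siegel's lemma (Schmidt, 1991). Let $N=\lceil\tau^{-1/m}\rceil$. By Bertrand's postulate, there are distinct primes $P_{ik}\in[N,CN]$ for $i\le m$ and $k\le d-m$. Put $P_i=\prod_kP_{ik}$, which is $1$ if $m=d$. Define $\theta(x)$ to have the coordinates
$$P_ix_i\quad(i\le m),\qquad\qquad\sum_{i\le m}\frac{P_ix_i}{P_{ik}}\quad(k\le d-m).$$
All its coefficients are at most $\Lambda=C\tau^{-(d-m)/m}$.

Write $P_ix_i=K_i+u_i$, with $K_i$ an integer and $u_i\in[0,1)$. The variables $K_i$ and $u_i$ are all independent and uniform. By the Chinese remainder theorem, so are the residues $K_i\bmod P_{ik}$. Thus the sums $\sum_iK_i/P_{ik}$, taken modulo one, are independent over $k$. Each is uniform on a cyclic subgroup of order $\prod_iP_{ik}\ge1/\tau$.

Modulo one, the first $m$ coordinates of $\theta$ are therefore uniform. Given these, the others are uniform on a translated grid of mesh at most $\tau$. Spreading each grid point over its cell shows that $W_\infty(\theta_\sharp\rho,\lambda)\le\sqrt d\,\tau$.

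Take $\theta_j=\theta$ and $E_j=\emptyset$, so that (S1) holds and $\Delta=4^{-J}\le\tau$. The linear function $h=\xi\cdot\theta/(db\Lambda)$ has cost $1$, and $|h|\le m$. Fold it with $\eta=(2^jdb\Lambda)^{-1}$, and amplify by $4^{-j}/\eta$. This computes the function in (S2) at cost
$$\max\{2^j\Lambda,\Lambda^2\}\le C\max\{\tau^{-(d/m-1/2)},\tau^{-(2d/m-2)}\}\le Cb^n.\qquad∎$$

### A.7 Proof of Lemma 5.6

Put $\mu=m/d>1$, so that $1/\gamma=\min\{2\mu,\,2+1/r\}$.

**Step 1: directions.** There are vectors $v_1,\dots,v_m\in\{0,1\}^d$ such that any $d$ cyclically consecutive ones form a basis modulo two. This is known from burst-erasure codes (Hollmann and Tolhuizen, 2008). We include a proof for all $m\ge d$, by induction on $m$.

For $m=d$, use the standard basis. For $m\ge2d$, take a sequence for $(m-d,d)$ and append its first $d$ vectors. For $d<m<2d$, the preceding case supplies a sequence for $(m,m-d)$. The matrix with these columns has a $d$-dimensional kernel over $\mathbb F_2$. No nonzero kernel vector vanishes on $d$ cyclically consecutive coordinates. So we may take the columns of a matrix whose rows are a basis of this kernel.

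For $i\le m$ and $l\ge1$, define
$$k(i,l)=\Big\lceil\frac{(l-1)m+i}{d}\Big\rceil,\qquad s_{il}=b^{1-k(i,l)}\le\min\{1,\ b^{1+\mu-\mu l}\}.$$
For each $k\ge1$, the pairs with $k(i,l)=k$ have $d$ cyclically consecutive values of $i$.

**Step 2: continuous digits.** Put
$$\alpha_l=\tfrac12b^{(2-\mu)l-n}\le\tfrac12\quad(1\le l\le n),\qquad\alpha_{n+1}=1 .$$
For $l\le n$, cut $[0,1]$ into $b$ equal blocks, numbered $a=0,\dots,b-1$. Each block consists of a *plateau* followed by an open *ramp*, and the ramp occupies a fraction $\alpha_l$ of the block. Define two continuous functions:

- $\phi_l$ equals $a/b$ on plateau $a$, and rises linearly to $(a+1)/b$ on the following ramp.
- $\psi_l$ is a symmetric tent of height one on each plateau, and is zero on the ramps.

For each input $x_i$, set
$$z_{i1}=x_i,\qquad y_{il}=\phi_l(z_{il}),\quad z_{i,l+1}=\psi_l(z_{il})\quad(l\le n),\qquad y_{i,n+1}=z_{i,n+1}.$$
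Define
$$\theta=\sum_{i=1}^m\sum_{l=1}^{n+1}s_{il}\,y_{il}\,v_i .$$

Let $\nu_i$ be the first $l\le n$ for which $z_{il}$ lies on a ramp, or $n+1$ if there is none. For every input value, $y_{il}\in b^{-1}\mathbb Z$ whenever $l\ne\nu_i$, and $y_{il}=0$ for $l>\nu_i$.

If $z$ is uniform on the union of the plateaus, then $\phi_l(z)$ is uniform on $\{0,1/b,\dots,(b-1)/b\}$, and $\psi_l(z)$ is independent and uniform on $[0,1]$. If $z$ is uniform on the union of the ramps, then $\phi_l(z)$ is uniform on $[0,1]$.

Consequently, $\rho(\nu_i=l)\le\alpha_l$. Given $\nu_i=l$, the variables $y_{i1},\dots,y_{il}$ are independent. The last is uniform on $[0,1]$, and the others are uniform on $\{0,1/b,\dots,(b-1)/b\}$.

**Step 3: exact uniformity.** Let $\xi\in\mathbb Z^d\setminus\{0\}$, and put $\beta_i=\xi\cdot v_i$. Let $2^a$ be the largest power of two dividing all coordinates of $\xi$, and choose $k$ with $b^{k-1}\le2^a<b^k$.

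By Step 1, there is a pair $(i,l)$ with $k(i,l)=k$ and $\beta_i/2^a$ odd. Here $l$ may exceed $n+1$. Thus $b^{k-1}$ divides $\beta_i$, but $b^k$ does not. Condition on $\nu_i=l'$.

- If $l'>l$, then $\beta_is_{il}$ is an integer not divisible by $b$. So $e(\beta_is_{il}y_{il})$ has mean zero.
- If $l'\le l$, then $\beta_is_{il'}$ is a nonzero integer. So $e(\beta_is_{il'}y_{il'})$ has mean zero.

In either case, conditional independence shows that $e(\beta_i\sum_{l''}s_{il''}y_{il''})$ has mean zero. The inputs are independent, so $\mathbb E\,e(\xi\cdot\theta)=0$. All nonzero Fourier coefficients vanish, and hence $\theta_\sharp\rho=\lambda$.

**Step 4: the defect.** For $l\le n+1$, call $(i,l)$ *dropped at level $j$* if $2^js_{il}\ge b^{n+2-l}$. Let $\theta_j$ be the sum defining $\theta$ with the dropped terms removed. Let $E_j$ be the union of the events $\{\nu_i=l\}$ over the dropped pairs. These sets increase with $j$.

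For a dropped pair, $2^js_{il}$ is a power of two that is at least $b$. So $2^js_{il}y_{il}$ is an integer unless $\nu_i=l$. This proves (S1).

Summing a geometric series over $j$ for each pair gives
$$\Delta\le\tau+2\sum_{i,l}\big(s_{il}b^{\,l-n-2}\big)^2\,\mathbf 1_{\{\nu_i=l\}} .$$
For $l\le n$, the $L^r$ norm of a summand is at most $b^{C_0}$ times $b$ raised to the power
$$-2n-2(\mu-1)l+\frac{(2-\mu)l-n}{r}.$$
This exponent is affine in $l$. It equals $-(2+1/r)n$ at $l=0$, and is at most $-2\mu n$ at $l=n$. The summand with $l=n+1$ is at most $b^{C_0-2\mu n}$. Hence $\|\Delta\|_{L^r}\le Cb^{C_0}\tau$.

**Step 5: cost of the digits.** On $[0,b^{1-l}]$, the functions
$$u\mapsto b^{-l}\psi_l(b^{l-1}u),\qquad u\mapsto\alpha_lb^{1-l}\phi_l(b^{l-1}u)$$
have $O(b)$ pieces and slopes of size at most four. Applying (N3) once per level shows that
$$h_{il}=\alpha_lb^{1-l}y_{il}$$
has cost $b^l$, for all $l\le n+1$. The choice of $\alpha_l$ gives
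$$s_{il}\,b^{2l}/\alpha_l\le b^{n+C_0}.\tag{5}$$
By amplification, every $s_{il}y_{il}$ has cost $b^n$.

**Step 6: proof of (S2).** Fix $j$ and $\xi$ with $\|\xi\|_\infty\le b$, so that $|\beta_i|\le db$. Put $t_{il}=2^j\beta_is_{il}y_{il}$, and write
$$2^j\xi\cdot\theta_j=t_0+t_1+\dots+t_m .$$
Here $t_0$ collects all terms with $2^js_{il}<b$. For $i\ge1$, the sum $t_i$ collects the terms of input $i$ with $b\le2^js_{il}<b^{n+2-l}$. We first show that each $4^{-j}T(t_i+c)$ has cost $b^n$.

The function $2^{-j}t_0$ has cost $b^n$ by Step 5, and it is bounded by $Cb^22^{-j}$. Folding with $\eta=2^{-j}$ and multiplying by $2^{-j}$ settles $i=0$.

Now consider a nonzero term $t_{il}$ of $t_i$, with $i\ge1$. Put $\omega=2^j|\beta_i|s_{il}\ge1$ and $H=\alpha_lb^{1-l}$. Fold $\pm h_{il}$ with $\eta=H/\omega$, and amplify by $4^{-j}/\eta$. This computes $4^{-j}T(t_{il}+c)$ at cost
$$\max\big\{b^l\omega,\ \ \beta_i^2s_{il}^2\,b^{2l-1}/\alpha_l\big\}\le b^{n+C_0}.$$
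The first entry obeys the bound because the pair is not dropped, and the second by (5).

At every input, all terms of $t_i$ except possibly the one with $l=\nu_i$ are integers. Therefore
$$T(t_i+c)=T(c)+\sum_l\big(T(t_{il}+c)-T(c)\big),$$
where $l$ runs over the terms of $t_i$. By (N1), $4^{-j}T(t_i+c)$ has cost $b^n$.

It remains to add the $m+1$ angles. The map $\iota(u)=(T(u),T(u+\frac14))$ is a piecewise linear embedding of $\mathbb R/\mathbb Z$ in the plane. So there is a fixed continuous piecewise linear function $f$ on a compact polyhedron with
$$f(\iota(u_0),\dots,\iota(u_m))=T(u_0+\dots+u_m).$$
Apply (N4), and then (N2) with $a=4^{-j}$, to the angles $t_0+c,t_1,\dots,t_m$. The number of added layers depends only on $m$. This proves (S2). ∎

### A.8 Proof of Corollary 3.4

Let $\mathcal M\subset[-B,B]^D$ now denote the union.

**Lower bound.** Step 1 of Section 5.1 still applies, using (1) for a component of dimension $d$. It gives the term $2d/m-2$.

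Let $3\delta$ be the distance from one component $\mathcal M_1$ to the others, and let $\chi$ be $\operatorname{dist}(\cdot,\mathcal M_1)$ clipped to $[\delta,2\delta]$. As in (2), some $i$ satisfies
$$c\le\int|\partial_i(\chi\circ g)|\,d\rho\le R\,\rho\{\operatorname{dist}(g,\mathcal M)\ge\delta\}\le R(\epsilon/\delta)^r.$$
Thus $R\ge c\,\epsilon^{-r}$.

**Upper bound.** The exponent of each component is at most $\max\{2d/m-2,1\}\le\gamma$. So Section 5.2 gives a generator for each component, with the same $n$ and $b$, and with error at most $Cb^{C_0-n/\gamma}$.

Cut $[0,1]$ into intervals $I_k$ whose lengths are the mixture weights. In the $k$th generator, rescale $x_1$ from $I_k$ to $[0,1]$, clip that input to $[0,1]$, and clip the outputs to $[-B,B]$. Call the result $g^{(k)}$. The function $\Gamma_k=Bb^n\operatorname{dist}(x_1,I_k)$ has cost $b^n$. Define, coordinatewise,
$$g=\sum_k\big[\sigma(g^{(k)}-\Gamma_k)-\sigma(-g^{(k)}-\Gamma_k)\big].$$
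This map is bounded. Outside a set of measure $Cb^{-n}$, it equals $g^{(k)}$ whenever $x_1\in I_k$. The additional error is therefore at most $Cb^{-n/r}\le Cb^{-n/\gamma}$. Choose the parameters as in Section 5.2.3. ∎

## References

Arjovsky, M., Chintala, S. and Bottou, L. (2017). Wasserstein generative adversarial networks. *ICML*.

Arora, R., Basu, A., Mianjy, P. and Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.

Badger, M. and Palmer, K. (2026). Space-filling surfaces: sharp Hölder continuous parameterizations from squares to cubes. arXiv:2608.21246.

Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *NeurIPS*. arXiv:1810.11158.

Dahal, B., Havrilla, A., Chen, M., Zhao, T. and Liao, W. (2022). On deep generative models for approximation and estimation of distributions on manifolds. *NeurIPS*. arXiv:2302.13183.

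Goodfellow, I. et al. (2014). Generative adversarial nets. *NeurIPS*.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

Hollmann, H. D. L. and Tolhuizen, L. M. G. M. (2008). Optimal codes for correcting a single (wrap-around) burst of erasures. *IEEE Trans. Inform. Theory* 54.

Kingma, D. P. and Welling, M. (2014). Auto-encoding variational Bayes. *ICLR*.

Liang, S. and Srikant, R. (2017). Why deep neural networks for function approximation? *ICLR*.

Munkres, J. R. (1966). *Elementary Differential Topology*. Princeton University Press.

Perekrestenko, D., Eberhard, L. and Bölcskei, H. (2021). High-dimensional distribution generation through deep neural networks. arXiv:2107.12466.

Riegler, E., Bühler, A., Pan, Y. and Bölcskei, H. (2024). Generating rectifiable measures through neural networks. arXiv:2412.05109.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* 23.

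Safran, I. and Shamir, O. (2017). Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*.

Savarese, P., Evron, I., Soudry, D. and Srebro, N. (2019). How do infinite width bounded norm networks look in function space? *COLT*.

Schmidt, W. M. (1991). *Diophantine Approximations and Diophantine Equations*. Lecture Notes in Mathematics 1467, Springer.

Shchepin, E. V. (2026). On space-filling surfaces. arXiv:2610.36766.

Stong, R. (1998). Mapping $\mathbb Z^r$ into $\mathbb Z^s$ with maximal contraction. *Discrete Comput. Geom.* 20.

Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.

Wang, K., Niu, H., Wang, Y. and Li, D. (2025). Deep generative models: complexity, dimensionality, and approximation. arXiv:2504.00820.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1.

Yang, Y., Li, Z. and Wang, Y. (2022). On the capacity of deep generative networks for approximating distributions. *Neural Networks* 145. arXiv:2101.12353.

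Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94. arXiv:1610.01145.
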